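# On Local Minima and Higher-Order Stationary Points of the Mangasarian–Solodov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima proved that a stationary point of the Mangasarian–Solodov function solves the nonlinear complementarity problem (NCP) if the Jacobian at that point is positive definite. We derive this theorem from a sharp inequality that requires only continuity of the mapping and extends to variational inequalities over closed convex sets. The inequality implies that every local minimum is a solution for a continuous $P$-function, and that every strict local minimum is a solution for a continuous $P_0$-function. These classes contain the continuous strictly monotone and monotone mappings, respectively. For NCP, we show that a continuous mapping is a $P_0$-function exactly when none of its translated regularizations has a spurious local minimum. For a continuous monotone problem that has a solution, we prove that all nonempty level sets are contractible, and we give a convergent implicit descent method with a fixed stepsize.

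**Key Words.** Nonlinear complementarity problem, implicit Lagrangian, D-gap function, local minimum, $P_0$-function, descent method.

## 1 Introduction

Given a continuous mapping $F:R^n\to R^n$ and a nonempty closed convex set $K\subseteq R^n$, the variational inequality problem asks for a point $x$ with

$$[\mathrm{VI}]\qquad x\in K,\qquad F(x)^T(y-x)\ge 0\quad\text{for all } y\in K.$$

The case $K=R^n_+$ is the nonlinear complementarity problem (NCP). Fix $\alpha>1$ and put

$$f_c(x,v)=\max_{y\in K}\Big\{v^T(x-y)-\frac c2\|x-y\|^2\Big\},\qquad \psi=f_{1/\alpha}-f_\alpha,\qquad M_\alpha(x)=\psi(x,F(x)). \tag{1}$$

For NCP, $M_\alpha$ is the implicit Lagrangian of Mangasarian and Solodov [1]. For general $K$, it is the D-gap function of Peng [3]. The two-parameter version $f_a-f_b$, $0<a<b$, of [4] is a multiple of (1) for the mapping $F/\sqrt{ab}$ and $\alpha=\sqrt{b/a}$, so it needs no separate treatment.

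The function $M_\alpha$ is nonnegative, and its zeros are the solutions of VI. We call a stationary point or local minimum *spurious* if it is not a solution. The problem of excluding such points goes back to [1], and Yamashita and Fukushima obtained the following answer.

**Theorem 1.1** [2] *Let $K=R^n_+$ and let $F$ be differentiable. If $\nabla M_\alpha(\bar x)=0$ and $\nabla F(\bar x)$ is positive definite, then $\bar x$ solves NCP.*

Jiang [5] treated uniform $P$-functions and directionally differentiable mappings. Facchinei and Kanzow [6] found a regularity condition on $\nabla F(\bar x)$ that is necessary and sufficient for a stationary point to be a solution, and that holds for $P$-matrices. Analogues are known for convex sets [3, 4], boxes [7], $H$-differentiable mappings [8] and locally Lipschitz mappings [9, 10].

These are all first-order results, and at first order the criterion of [6] is exact. It does not tell us whether a spurious stationary point can be a local minimum. Such stationary points occur even for strictly monotone polynomial mappings [2]. Monotone problems have therefore been handled by choosing another merit function [11], or by varying the parameters or regularizing $F$ [12].

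In this paper we keep $M_\alpha$ fixed and dispense with derivatives of $F$. Our main result, Theorem 2.2, is a sharp lower bound on the decrease of $\sqrt{M_\alpha}$ available in any bounded neighborhood of a point. It has the following consequences for continuous $F$.

- Theorem 1.1 is the case $\gamma=1$ of a theorem on stationary points of any order $\gamma\ge1$, under a growth condition of matching order. Every local minimum is a solution if $F$ is a $P$-function, in particular if $F$ is strictly monotone (Theorem 2.3).
- Every strict local minimum is a solution if $F$ is a $P_0$-function, in particular if $F$ is monotone (Theorem 2.4).
- For NCP, the absence of spurious local minima for all translated regularizations of $F$ characterizes $P_0$-functions (Theorem 2.5).

In Section 3 we assume that $F$ is monotone and VI is solvable. We show that every point, including every spurious local minimum, is joined to a solution by a path along which $M_\alpha$ does not increase. To our knowledge, these results are new even for smooth NCPs, apart from the first-order case.

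The coordinates we use are those of Minty [13]. Degree theory and regularization are established tools for $P_0$-problems [14, 15, 16]. The new ingredient is Lemma 2.2: in Minty's coordinates, each level set of $\psi$ is the graph of a nonexpansive mapping with convex sets as values.

## 2 Main Results

Throughout, $F$ is continuous, $\Pi$ is the projection onto $K$, $N_K$ is the normal cone, and $B$ is the closed unit ball. We set

$$\beta=\alpha-1/\alpha,\qquad \kappa=\sqrt{1-1/\alpha}.$$

We begin with properties of $\psi$ that do not involve $F$. Let $D(z)=\frac12\|z-\Pi(z)\|^2$. Completing the square in (1) gives

$$\psi(x,v)=\frac\beta2\|v\|^2-\frac1\alpha D(x-\alpha v)+\alpha D(x-v/\alpha). \tag{2}$$

The function $D$ is convex, and its gradient $z-\Pi(z)$ is nonexpansive. Hence $\nabla\psi$ is Lipschitz continuous. Define

$$y^1=\Pi(x-\alpha v),\quad y^2=\Pi(x-v/\alpha),\qquad \nu^1=\frac{x-y^1}{\alpha}-v,\quad \nu^2=\alpha(x-y^2)-v.$$

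Then $\nu^i\in N_K(y^i)$, and differentiation of (2) yields

$$d:=\nabla_v\psi=y^2-y^1,\qquad e:=\nabla_x\psi=\nu^2-\nu^1 .$$

Now introduce

$$p=\frac{x+v}2,\qquad q=\frac{x-v}2,\qquad \varphi(p,q)=\psi(p+q,p-q),$$

so that $\nabla_p\varphi=e+d$ and $\nabla_q\varphi=e-d$. Part (a) of the first lemma is the sign inequality behind [2, 4], and the bounds on $\psi$ in part (c) are known for NCP [17].

**Lemma 2.1** *The following hold at every point.*

(a) $\|\nabla_p\varphi\|^2-\|\nabla_q\varphi\|^2=4d^Te\ge0$.

(b) *The remainder $E=\varphi(p+h,q+h')-\varphi(p,q)-\nabla_p\varphi^Th-\nabla_q\varphi^Th'$ satisfies*

$$\kappa^2\|h\|^2-(1+1/\alpha)\|h'\|^2\le E\le(\alpha-1)\|h\|^2+(\alpha+1)\|h'\|^2 .$$

(c) $\kappa^2\|x-\Pi(x-v)\|^2\le\psi(x,v)\le(\alpha-1)\|x-\Pi(x-v)\|^2$ *and* $\|\nabla_p\varphi\|^2\ge4\kappa^2\varphi$.

**Proof.** Since $\nu^i\in N_K(y^i)$, we have

$$-d^T\nu^1\ge0,\qquad d^T\nu^2\ge0. \tag{3}$$

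Adding these inequalities proves (a).

The first-order remainder of $D$ for an increment $z$ lies between $0$ and $\frac12\|z\|^2$. With $\Delta x=h+h'$ and $\Delta v=h-h'$, formula (2) therefore gives

$$\frac\beta2\|\Delta v\|^2-\frac1{2\alpha}\|\Delta x-\alpha\Delta v\|^2\le E\le\frac\beta2\|\Delta v\|^2+\frac\alpha2\|\Delta x-\Delta v/\alpha\|^2 .$$

Expanding both sides gives (b).

Let $p^0=\Pi(2q)-q$. The pair $(x^0,v^0)$ corresponding to $(p^0,q)$ satisfies $x^0=\Pi(2q)$ and $-v^0\in N_K(x^0)$. At this pair $y^1=y^2=x^0$, so $\varphi$ and its gradient vanish. Since $p-p^0=x-\Pi(x-v)$, applying (b) at $(p^0,q)$ gives the bounds on $\psi$. Applying (b) at $(p,q)$ with $h=p^0-p$ and $h'=0$ gives

$$0\ge\varphi+\nabla_p\varphi^Th+\kappa^2\|h\|^2\ge\varphi-\frac{\|\nabla_p\varphi\|^2}{4\kappa^2}. \qquad\square$$

For $\ell\ge0$, define

$$C(q,\ell)=\{p\mid \varphi(p,q)\le\ell^2\}.$$

By Lemma 2.1, $\varphi(\cdot,q)$ is strongly convex with minimum value zero. Thus $C(q,\ell)$ is nonempty, compact and convex.

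**Lemma 2.2** *For all $q,q'\in R^n$ and $\ell,\ell'\ge0$,*

$$C(q,\ell)\subseteq C(q',\ell')+\Big(\|q-q'\|+\frac{|\ell-\ell'|}{\kappa}\Big)B .$$

**Proof.** Let $p\in C(q,\ell)$, $\theta=\sqrt\varphi$ and $\ell_0=\theta(p,q)$. There are three cases.

*Case 1: $\ell_0=0$.* Then $p=\Pi(2q)-q$. The point $p'=\Pi(2q')-q'$ lies in $C(q',0)$, and $\|p-p'\|\le\|q-q'\|$ because $2\Pi-I$ is nonexpansive.

*Case 2: $\ell_0>0$ and $\ell'>0$.* Put $\ell_1=\min\{\ell_0,\ell'\}$, so that $0\le\ell_0-\ell_1\le|\ell-\ell'|$. On the open set where $\theta>0$, the gradient of $\theta$ is locally Lipschitz, and Lemma 2.1 gives

$$\|\nabla_p\theta\|\ge\max\{\kappa,\|\nabla_q\theta\|\}.$$

Let $q(t)=q+t(q'-q)$, and let $p(t)$ solve

$$\dot p=\frac{\ell_1-\ell_0-\nabla_q\theta^T(q'-q)}{\|\nabla_p\theta\|^2}\,\nabla_p\theta,\qquad p(0)=p,$$

where the gradients are evaluated at $(p(t),q(t))$. Along the solution,

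$$\theta(p(t),q(t))=\ell_0+t(\ell_1-\ell_0),\qquad \|\dot p\|\le\|q-q'\|+\frac{\ell_0-\ell_1}{\kappa}.$$

For $t\le1$, the solution thus stays in a compact set on which $\theta\ge\ell_1>0$, so it exists on $[0,1]$. The point $p(1)\in C(q',\ell')$ is within the required distance of $p$.

*Case 3: $\ell_0>0$ and $\ell'=0$.* Apply Case 2 with positive levels tending to zero, and take a cluster point of the resulting bounded sequence. $\square$

To treat NCP and general VI together, write

$$K=K_1\times\cdots\times K_m,$$

and let subscripts $j$ denote the corresponding blocks. The choice $m=1$ is always possible. For NCP we take $m=n$. We have $\psi(x,v)=\sum_j\psi_j(x_j,v_j)$, where $\psi_j$ is defined by $K_j$, and the preceding lemmas apply to every block.

Put $p(x)=(x+F(x))/2$ and $q(x)=(x-F(x))/2$. Given a reference point $\bar x$, we write $\Delta x=x-\bar x$ and $\Delta F=F(x)-F(\bar x)$, and similarly $\Delta p$ and $\Delta q$. Define

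$$\omega(x,\bar x)=\Big(\sum_{j=1}^m\big(\|\Delta p_j\|-\|\Delta q_j\|\big)_+^2\Big)^{1/2}.$$

For a one-dimensional block, the $j$th term is $\min\{|\Delta x_j|,|\Delta F_j|\}^2$ if $\Delta x_j\Delta F_j>0$, and is zero otherwise. In general,

$$\|\Delta p_j\|^2-\|\Delta q_j\|^2=\Delta x_j^T\Delta F_j,\qquad (\|\Delta p_j\|+\|\Delta q_j\|)^2\le\|\Delta x\|^2+\|\Delta F\|^2.$$

Hence, for $x\ne\bar x$,

$$\omega(x,\bar x)\ge\frac{\max_j\Delta x_j^T\Delta F_j}{(\|\Delta x\|^2+\|\Delta F\|^2)^{1/2}}. \tag{4}$$

The main result is the following.

**Theorem 2.2** *Let $F$ be continuous and $\alpha>1$. For every bounded open set $U$ and every $\bar x\in U$,*

$$\min_{x\in\overline U}\sqrt{M_\alpha(x)}\ \le\ \Big(\sqrt{M_\alpha(\bar x)}-\sqrt{1-1/\alpha}\;\min_{x\in\partial U}\omega(x,\bar x)\Big)_+ . \tag{5}$$

*For no $\alpha$ can the constant $\sqrt{1-1/\alpha}$ be increased, even for NCP with $n=1$.*

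**Proof.** Let $\omega_0=\min_{\partial U}\omega(\cdot,\bar x)$ and $\ell=\sqrt{M_\alpha(\bar x)}$. We may suppose that both are positive. Put $\ell_j=\psi_j(\bar x_j,F_j(\bar x))^{1/2}$, so that $\sum_j\ell_j^2=\ell^2$. Fix $\tau$ with $0<\tau<\min\{1,\kappa\omega_0/\ell\}$.

Let $\pi_j(x)$ be the point of $C_j(q_j(x),(1-\tau)\ell_j)$ nearest to $p_j(\bar x)$. By Lemma 2.2, this compact convex set depends continuously on $x$ in the Hausdorff distance. Its nearest point is unique, so $\pi_j$ is continuous. Since $p_j(\bar x)\in C_j(q_j(\bar x),\ell_j)$, the same lemma gives

$$\|\pi_j(x)-p_j(\bar x)\|\le\|\Delta q_j\|+\tau\ell_j/\kappa. \tag{6}$$

Consider the homotopy

$$\mathcal H_\sigma(x)=\Delta p+(1-\sigma)\Delta q-\sigma\big(\pi(x)-p(\bar x)\big),\qquad 0\le\sigma\le1 .$$

If $\mathcal H_\sigma(x)=0$, then (6) implies $\|\Delta p_j\|\le\|\Delta q_j\|+\tau\ell_j/\kappa$ for every $j$. Consequently,

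$$\omega(x,\bar x)\le\tau\ell/\kappa<\omega_0,$$

and $x\notin\partial U$. The mapping $\mathcal H_0(x)=x-\bar x$ has Brouwer degree one on $U$. By homotopy invariance, $\mathcal H_1=p-\pi$ has a zero $x\in U$. At this point,

$$M_\alpha(x)=\sum_j\varphi_j(\pi_j(x),q_j(x))\le(1-\tau)^2\ell^2 .$$

Letting $\tau$ increase to $\min\{1,\kappa\omega_0/\ell\}$ proves (5).

For sharpness, take $K=R_+$ and $F(x)=x$. Then $M_\alpha(x)=\kappa^2x^2$ for $x\ge0$, and $\omega(x,\bar x)=|x-\bar x|$. Equality holds in (5) for $U=(\bar x-\rho,\bar x+\rho)$ with $0<\rho<\bar x$. $\square$

We say that $\bar x$ is *stationary of order* $\gamma\ge1$ if

$$M_\alpha(x)\ge M_\alpha(\bar x)-o(\|x-\bar x\|^\gamma)\qquad\text{as }x\to\bar x.$$

When $M_\alpha$ is differentiable at $\bar x$, order one means $\nabla M_\alpha(\bar x)=0$.

The mapping $F$ is a *$P$-function*, relative to the chosen blocks, if for all $x\ne y$ there is a $j$ with

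$$x_j\ne y_j,\qquad (x_j-y_j)^T(F_j(x)-F_j(y))>0 .$$

It is a *$P_0$-function* if the same holds with $\ge0$ in place of $>0$. For any choice of blocks, strictly monotone mappings are $P$-functions and monotone mappings are $P_0$-functions.

**Theorem 2.3** *Let $F$ be continuous. A point $\bar x$ solves VI under either of the following conditions.*

(a) *The point $\bar x$ is stationary of order $\gamma$, and there are $\mu,L>0$ such that, for all $x$ near $\bar x$,*

$$\|\Delta F\|\le L\|\Delta x\|,\qquad \max_j\Delta x_j^T\Delta F_j\ge\mu\|\Delta x\|^{\gamma+1}.$$

(b) *The point $\bar x$ is a local minimum of $M_\alpha$, and $\max_j\Delta x_j^T\Delta F_j>0$ for all $x\ne\bar x$ near $\bar x$.*

*In particular, if $F$ is a continuous $P$-function, then every local minimum of $M_\alpha$ solves VI.*

**Proof.** Suppose that $\ell=\sqrt{M_\alpha(\bar x)}>0$. Apply Theorem 2.2 to the open ball $U$ of small radius $\rho$ about $\bar x$.

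In case (b), inequality (4) and compactness give $\min_{\partial U}\omega>0$. Hence $\min_{\overline U}M_\alpha<\ell^2$ for all small $\rho$, a contradiction.

In case (a), inequality (4) gives $\kappa\min_{\partial U}\omega\ge c\rho^\gamma$, where $c=\kappa\mu/\sqrt{1+L^2}$. Once $c\rho^\gamma\le\ell$, we obtain

$$\min_{\overline U}M_\alpha\le(\ell-c\rho^\gamma)^2\le\ell^2-c\ell\rho^\gamma .$$

This contradicts stationarity of order $\gamma$. $\square$

If $F$ is differentiable at $\bar x$, the two inequalities in (a) hold with $\gamma=1$ when $\nabla F(\bar x)$ is positive definite. They also hold when the blocks are scalar and $\nabla F(\bar x)$ is a $P$-matrix. Thus Theorem 2.3 contains Theorem 1.1 and its extensions to $P$-matrices, boxes and convex sets.

The order in (a) cannot be lowered. The counterexample of [2] is $F(x)=(x-3)^3+1$, with $K=R_+$ and $\alpha=2$. At $\bar x=3$, the inequalities in (a) hold with $\gamma=3$. Near this point $M_\alpha=\frac34F^2$, so $\bar x$ is a spurious stationary point of every order less than $3$.

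For $P_0$-functions we obtain a minimum principle.

**Theorem 2.4** *Let $F$ be a continuous $P_0$-function, and let $U$ be a nonempty bounded open set. Then either $\overline U$ contains a solution of VI, or*

$$\min_{\overline U}M_\alpha=\min_{\partial U}M_\alpha .$$

*In particular, every strict local minimum of $M_\alpha$ solves VI.*

**Proof.** Suppose that $0<\min_{\overline U}M_\alpha<\min_{\partial U}M_\alpha$. By uniform convergence on $\overline U$, the same inequalities hold when $F(x)$ is replaced by $F(x)+\varepsilon x$ with $\varepsilon>0$ small. This mapping is a $P$-function whose merit function has a spurious local minimum in $U$, contrary to Theorem 2.3.

For the last assertion, take a small ball about the strict local minimum. $\square$

The word "strict" is needed, even for solvable monotone problems. For $K=R_+$ and $F\equiv1$, the solution is $0$, while $M_\alpha=\beta/2$ on $[\alpha,\infty)$.

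We next prove a converse for NCP. It uses the following fact about regularized problems, whose growth argument is taken from [16].

**Lemma 2.3** *Let $\Phi:R^N\times R\to R^N$ be continuous, and let $\Phi(\cdot,t)$ be a $P_0$-function with scalar blocks for every $t$. Fix $\varepsilon>0$. Then the NCP for $\Phi^\varepsilon(x,t)=\Phi(x,t)+\varepsilon x$ has a unique solution, which is continuous in $t$.*

**Proof.** Suppose that $\|x^l\|\to\infty$ and that $\{t^l\}$ is bounded. Pass to a subsequence on which every coordinate of $x^l$ is bounded or tends to $+\infty$ or $-\infty$. Let $y^l$ be obtained from $x^l$ by setting the unbounded coordinates to zero. Along a further subsequence, the $P_0$ property gives an unbounded coordinate $i$ with

$$x_i^l\big(\Phi_i(x^l,t^l)-\Phi_i(y^l,t^l)\big)\ge0 .$$

The sequence $\Phi(y^l,t^l)$ is bounded. Hence $x_i^l$ and $\Phi_i^\varepsilon(x^l,t^l)$ both tend to $+\infty$ or both tend to $-\infty$.

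For fixed $t$, it follows that the function $\omega(x,0)$ associated with $\Phi^\varepsilon(\cdot,t)$ tends to infinity with $\|x\|$. Theorem 2.2, applied to a large ball, gives a solution. It also follows that solutions remain bounded when $t$ is bounded.

Two solutions $x,y$ satisfy $(x_i-y_i)(\Phi_i^\varepsilon(x,t)-\Phi_i^\varepsilon(y,t))\le0$ for all $i$, so the $P$ property forces $x=y$. The solution mapping is thus single-valued and locally bounded. Its graph is closed, so it is continuous. $\square$

**Theorem 2.5** *Let $K=R^n_+$ with scalar blocks, let $F$ be continuous, and fix $\alpha>1$. The following are equivalent.*

(a) *$F$ is a $P_0$-function.*

(b) *For all $\varepsilon>0$ and $u,w\in R^n$, the Mangasarian–Solodov function of the mapping*

$$\tilde F(x)=F(x+u)+\varepsilon x+w \tag{7}$$

*has no spurious local minimum.*

**Proof.** If (a) holds, every mapping (7) is a $P$-function, and Theorem 2.3 gives (b).

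Suppose that (a) fails. We shall construct a mapping (7) with an isolated solution that disappears under perturbation. Choose $y\ne z$ such that

$$(y_i-z_i)(F_i(y)-F_i(z))<0\qquad\text{for all } i\in I:=\{i\mid y_i\ne z_i\},$$

with $|I|$ as small as possible. Take $\varepsilon>0$ so small that these inequalities persist for $F(x)+\varepsilon x$.

Following a familiar device from uniqueness theory (compare [18]), put $u=\min\{y,z\}$ componentwise, $\hat y=y-u$ and $\hat z=z-u$. Choose $w$ so that

$$\min\{\tilde F_i(\hat y),\tilde F_i(\hat z)\}=0\qquad(i\in I).$$

For each $i\in I$, one of the points $\hat y,\hat z$ has $x_i=0<\tilde F_i(x)$, and the other has $x_i>0=\tilde F_i(x)$. Both vanish outside $I$. Pick $k\in I$. Exchanging $y$ and $z$ if necessary, we may assume that $\hat y_k=0$ and $T:=\hat z_k>0$.

Let $J=I\setminus\{k\}$. By the minimality of $I$, the mapping $x_J\mapsto F_J(x)$ is a $P_0$-function whenever the other coordinates are fixed. Lemma 2.3 gives, for each $t$, a unique point $\xi(t)$ with

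$$\xi_k=t,\qquad \xi_i=0\ \ (i\notin I),\qquad \min\{\xi_i,\tilde F_i(\xi)\}=0\ \ (i\in J),$$

and $\xi$ is continuous. If $J$ is empty, this is immediate. By uniqueness, $\xi(0)=\hat y$ and $\xi(T)=\hat z$. Therefore $\eta(t)=\tilde F_k(\xi(t))$ satisfies $\eta(0)>0=\eta(T)$. Let $t_0$ be the largest maximizer of $\eta$ on $[0,T]$. Then $t_0<T$ and

$$\eta(t)<\eta(t_0)\qquad(t_0<t\le T). \tag{8}$$

Let $\mathbf 1_k$ be the $k$th unit vector, and let $\mathbf 1_{I^c}$ be the indicator vector of the complement of $I$. For $\delta\ge0$, define

$$F^\delta(x)=\tilde F(x+t_0\mathbf 1_k)-(\eta(t_0)+\delta)\mathbf 1_k+\Lambda\mathbf 1_{I^c},\qquad x^0=\xi(t_0)-t_0\mathbf 1_k .$$

Here $\Lambda$ is so large that $F^0_i(x^0)>0$ for all $i\notin I$. Each $F^\delta$ has the form (7), and $x^0$ solves the NCP for $F^0$.

Choose a closed ball $V$ centered at $x^0$ on which $|x_k|\le T-t_0$ and $F_i^0(x)>0$ for all $i\notin I$. Suppose that $x\in V$ solves the NCP for $F^\delta$. Then $x_k\ge0$ and $x_i=0$ for $i\notin I$. Hence $x+t_0\mathbf 1_k=\xi(t_0+x_k)$, and

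$$0\le F_k^\delta(x)=\eta(t_0+x_k)-\eta(t_0)-\delta .$$

By (8), this forces $\delta=0$ and $x=x^0$.

Let $M^\delta$ be the merit function of $F^\delta$. We have shown that $M^0(x^0)=0<\min_{\partial V}M^0$, and that $M^\delta>0$ on $V$ when $\delta>0$. For small $\delta>0$, we still have $M^\delta(x^0)<\min_{\partial V}M^\delta$. The minimum of $M^\delta$ over $V$ is then attained at an interior point, which is a spurious local minimum. Thus (b) fails. $\square$

## 3 Descent method

The minimum principle leaves open the possibility of an unbounded component of a level set that contains no solution. We now exclude this for solvable monotone problems.

Let $F$ be continuous and monotone. By Minty's theorem [13], $x\mapsto x+F(x)$ is a homeomorphism of $R^n$. Monotonicity also gives, for the differences between any two points,

$$\|\Delta q\|\le\|\Delta p\|,\qquad \|\Delta x\|\le2\|\Delta p\|. \tag{9}$$

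We evaluate $y^1,y^2,d,e$ at $(x,F(x))$ and put

$$g(x)=d+e=(\alpha-1)\Big(x-y^2+\frac{x-y^1}{\alpha}\Big).$$

For a stepsize $t>0$, the method is

$$x^{k+1}+F(x^{k+1})=x^k+F(x^k)-2t\,g(x^k). \tag{10}$$

Equivalently, $p(x^{k+1})=p(x^k)-t\,g(x^k)$. The step is implicit: it needs two projections and one solution of an equation $x+F(x)=z$. Replacing $g(x)$ by $x-\Pi(x-F(x))$ would give the relaxed Douglas–Rachford method [19]. The purpose of our choice is to make $M_\alpha$ itself nonincreasing.

**Lemma 3.1** *Let $F$ be continuous and monotone, and let $x^+$ be obtained from $x$ by one step of (10). Then*

$$M_\alpha(x^+)\le M_\alpha(x)-2t\,d^Te+2\alpha t^2\|g\|^2. \tag{11}$$

*If $t\le1/(2(\alpha-1))$, then also $M_\alpha(x^+)\le M_\alpha(x)$.*

**Proof.** Write $(p,q)$ and $(p^+,q^+)$ for the coordinates of the two points. By (9), $\|q^+-q\|\le t\|g\|$. The first-order terms in Lemma 2.1(b) therefore satisfy

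$$-t\|g\|^2+(e-d)^T(q^+-q)\le-\frac t2\big(\|g\|^2-\|e-d\|^2\big)=-2t\,d^Te,$$

and the remainder is at most $2\alpha t^2\|g\|^2$. This proves (11).

Now let $\alpha-1\le1/(2t)$ and $\ell^2=M_\alpha(x)$. For $\|h\|\le t\|g\|$, Lemma 2.1(b) gives

$$\varphi(p^++h,q)\le\ell^2+g^T(h-tg)+\frac{\|h-tg\|^2}{2t}=\ell^2+\frac{\|h\|^2-t^2\|g\|^2}{2t}\le\ell^2 .$$

Together with Lemma 2.2, this yields

$$p^++t\|g\|B\subseteq C(q,\ell)\subseteq C(q^+,\ell)+t\|g\|B .$$

Comparing the support functions of the first and last sets shows that $p^+$ belongs to the closed convex set $C(q^+,\ell)$. Hence $M_\alpha(x^+)\le\ell^2$. $\square$

The next proof averages two points of the graph of $N_K$, an idea familiar from enlargements of monotone operators [20].

**Lemma 3.2** *Let $F$ be monotone and let $x^*$ solve VI. Then, for every $x$,*

$$2g^T\big(p(x)-p(x^*)\big)\ge\frac1\beta\|g\|^2-\beta\,d^Te .$$

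**Proof.** Put $\lambda=1/(\alpha+1)$ and $r=g/\beta$. The definitions give

$$y:=\lambda y^1+(1-\lambda)y^2=x-r,\qquad \nu:=(1-\lambda)\nu^1+\lambda\nu^2=r-F(x).$$

Using $\nu^i\in N_K(y^i)$ and then (3), we obtain

$$\begin{aligned}\nu^T(x^*-y)&\le(1-\lambda)(y^1-y)^T\nu^1+\lambda(y^2-y)^T\nu^2\\&=-(1-\lambda)^2d^T\nu^1+\lambda^2d^T\nu^2\le d^Te .\end{aligned}$$

Since $y\in K$, we also have $F(x^*)^T(y-x^*)\ge0$. Thus $(\nu+F(x^*))^T(y-x^*)\ge-d^Te$. With differences taken from $x^*$, this reads

$$(r-\Delta F)^T(\Delta x-r)\ge-d^Te .$$

Therefore

$$2r^T\Delta p\ge\|r\|^2+\Delta x^T\Delta F-d^Te\ge\|r\|^2-d^Te.$$

Multiplication by $\beta$ gives the result. $\square$

For a solution $x^*$, define

$$W(x)=\|p(x)-p(x^*)\|^2+\frac\beta2M_\alpha(x).$$

By (9), $\|x-x^*\|^2\le4W(x)$.

**Theorem 3.6** *Let $F$ be continuous and monotone, and suppose that VI has a solution $x^*$. Let $\alpha>1$ and*

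$$0<t\le\frac1{2\alpha(\alpha^2-1)}.$$

*From any $x^0$, the sequence (10) converges to a solution of VI. The values $M_\alpha(x^k)$ are nonincreasing, and*

$$M_\alpha(x^k)\le\frac{(\alpha+1)W(x^0)}{2t(k+1)} .$$

**Proof.** The values are nonincreasing by Lemma 3.1. Lemma 3.2 gives

$$\|p(x^+)-p(x^*)\|^2\le\|p(x)-p(x^*)\|^2-\frac t\beta\|g\|^2+t\beta\,d^Te+t^2\|g\|^2 .$$

Add $\beta/2$ times (11). The terms containing $d^Te$ cancel. Since $1+\alpha\beta=\alpha^2$ and $\alpha^2t\le1/(2\beta)$, we get

$$W(x^+)\le W(x)-\frac t{2\beta}\|g\|^2\le W(x)-\frac{2t}{\alpha+1}M_\alpha(x). \tag{12}$$

The last step uses Lemma 2.1(c) and $\kappa^2/\beta=1/(\alpha+1)$.

Summing (12) and using the monotonicity of $M_\alpha(x^k)$ proves the rate. The sequence is bounded, so it has a cluster point, and this point is a solution. Define $W$ using that solution. Then $W(x^k)$ is nonincreasing and tends to zero along a subsequence. Hence the whole sequence converges. $\square$

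The continuous version of the method determines the topology of the level sets.

**Theorem 3.7** *Let $F$ be continuous and monotone, and let the solution set $S$ of VI be nonempty. There is a continuous mapping $X:R^n\times[0,\infty]\to R^n$ such that*

(a) *$X(x,0)=x$ and $X(x,\infty)\in S$ for all $x$;*

(b) *$X(x,t)=x$ for all $x\in S$ and all $t$;*

(c) *$M_\alpha(X(x,t))$ is nonincreasing in $t$.*

*Consequently, $\{x\mid M_\alpha(x)\le c\}$ is contractible for every $c\ge0$.*

**Proof.** Use $p$ as the coordinate on $R^n$. By (9), $q$ is a nonexpansive function of $p$, so $g=\nabla_p\varphi(p,q)$ is globally Lipschitz in $p$. The equation $\dot p=-g$ thus defines a continuous flow for $0\le t<\infty$. Let $X$ be this flow in the coordinate $x$. It fixes $S$, where $g=0$.

Along a trajectory, $q$ is locally Lipschitz in $t$, and $\|\dot q\|\le\|g\|$ almost everywhere. Hence, almost everywhere,

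$$\frac d{dt}M_\alpha=-\|g\|^2+(e-d)^T\dot q\le-2d^Te\le0 .$$

By Lemmas 3.2 and 2.1(c), for any choice of $x^*\in S$,

$$\frac d{dt}W\le-\frac1\beta\|g\|^2\le-\frac4{\alpha+1}M_\alpha .$$

The trajectory is therefore bounded, and $M_\alpha\to0$ along it. As in Theorem 3.6, it converges to a solution, which we denote by $X(x,\infty)$.

To check continuity at $(x^0,\infty)$, define $W$ using $x^*=X(x^0,\infty)$. Given $\varepsilon>0$, choose $t_0$ with $W(X(x^0,t_0))<\varepsilon^2$. The same inequality holds for all $x$ near $x^0$, and it persists for $t\ge t_0$. Thus $\|X(x,t)-x^*\|\le2\varepsilon$ for these $x$ and all $t\in[t_0,\infty]$.

By (a)–(c), every level set with $c\ge0$ has $S$ as a deformation retract. The solution set of a continuous monotone VI is convex [14, Theorem 2.3.5], so these level sets are contractible. $\square$

In Theorem 3.7, monotonicity cannot be weakened to the $P_0$ property. Take $K=R^2_+$ and

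$$F(x)=\big(x_1,\ 3x_1(x_1-2)\big).$$

This is a $P_0$-function, and the origin is a solution. We have $M_\alpha(2,0)=4\kappa^2$, whereas Lemma 2.1(c) gives $M_\alpha\ge10\kappa^2$ on the whole line $x_1=1$. The level set for $c=4\kappa^2$ is therefore disconnected.

## 4 Conclusion

The Yamashita–Fukushima theorem is a first-order consequence of inequality (5), which holds for every continuous mapping and every nonempty closed convex set. Spurious stationary points can occur under weaker assumptions than theirs. For a continuous $P$-function, however, none of them is a local minimum, and for a continuous $P_0$-function none is a strict local minimum. For a solvable continuous monotone problem, all of them can be left without increasing $M_\alpha$.

Our descent method is implicit, and we make no such claim for ordinary gradient descent in $x$, which stops at any stationary point. We have not determined whether the level sets can be disconnected for a monotone problem with no solution.
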